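# Contraction Thresholds for Delayed Best-Response Nash Equilibrium Seeking over Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Yan, Yue and Wu recently proposed a Nash equilibrium (NE) seeking algorithm in which each agent best-responds to a consensus estimate built from $\tau$-step-old messages. They analyzed it for diagonally dominant quadratic games. We ask whether it suffices that the best-response map, linear or not, be a contraction in the Euclidean norm. We prove that every modulus below $\sqrt{8/17}\approx0.686$ suffices, for any number of agents, any fixed connected undirected graph and any common constant delay. The learning rate need only lie below an explicit bound, which for a given modulus is of order $1/(\tau d)$, where $d$ is the maximum degree. Convergence is then global and exponential, with an exponent within a graph-independent factor of that of the estimator alone. Conversely, we construct a graph and a quadratic game with modulus strictly below $1/\sqrt2\approx0.707$ on which the algorithm fails for every learning rate and every delay. If each agent uses its own strategy as its estimate of itself, the threshold is exactly $1/\sqrt2$.

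## I. Introduction

Repeated best response is the simplest way to reach an NE of a non-cooperative game. When all strategies are observed, it converges as soon as the best-response map is a contraction. On a communication network, however, each agent responds to its own estimate of the strategy profile. The components of the best-response map are then evaluated at different points, and the contraction argument no longer applies.

One remedy is to make the estimates accurate relative to the motion of the strategies. Gradient schemes do so through small gains or strong connectivity [2], [3]. The proximal best response of [4] weights the payoff by a parameter bounded by a multiple of the algebraic connectivity. The fixed-point iteration of [5] uses small relaxation steps, and the best-response scheme of [6] uses a growing number of consensus rounds. These methods cover broad classes of games, but the agents cannot simply play a full best response after each round of messages.

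A second remedy is to assume diagonal dominance, which gives contraction in a maximum norm. It yields convergence of asynchronous best responses [7] and network-independent step sizes [8]. For a linear iteration with matrix $M$ under arbitrary asynchrony, such an assumption is necessary: the entrywise absolute value of $M$ must have spectral radius below one [9].

Jiang, Yan, Yue and Wu [1] take this second route. They combine exact best responses with a delayed version of the estimator of [2], for diagonally dominant quadratic games. For delay $\tau=1$ they prove exponential convergence under an explicit bound on the learning rate. For $\tau\ge2$ their guarantee requires the feasibility of a matrix inequality involving all the payoffs. They leave open the extension to general payoffs and the effect of the delay on the convergence speed.

The estimation errors in [1] are not arbitrary, because they arise from diffusion on an undirected graph. This suggests a question: *does the algorithm converge when the best-response map is merely a Euclidean contraction?* With $n$ agents, a Euclidean modulus $\ell$ gives only the maximum-norm modulus $\ell\sqrt{n-1}$. Dominance arguments therefore reach only $\ell<1/\sqrt{n-1}$. To our knowledge, no published result gives a sufficient modulus independent of $n$. Our contributions are as follows.

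- On every fixed connected undirected graph, the algorithm of [1] converges exponentially if $\ell<\sqrt{8/17}$ and the learning rate satisfies an explicit bound. The payoffs may be non-quadratic and non-smooth, and the strategies may be constrained. Within this range of learning rates, the exponent has the best possible order (Theorem 1 and Remark 1).
- For some $\ell<1/\sqrt2$, there are a graph and a quadratic game on which that algorithm fails for all learning rates and delays (Theorem 2).
- For the variant in which each agent's estimate of itself is its true strategy, the same two theorems give the exact threshold $1/\sqrt2$.

The proof measures the array of estimates by an energy that contains differences along edges and half a derivative in time. Half derivatives were used for parabolic equations by Kaplan [10]. The fact that contractions decrease such energies underlies the theory of Dirichlet forms [11], and is related to the multipliers of [12], [13]. The new step is a bound on the gain of the delayed estimator in this energy that does not depend on the graph.

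Section II states the problem. Section III proves the convergence and divergence results, and Section IV concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathrm i$ the imaginary unit, and $(\cdot)^H$ the conjugate transpose. The symbols $\otimes$ and $\circ$ denote the Kronecker and entrywise products. The $j$th unit vector is $\mathbf e_j$, and $\mathbf 1$ is the all-ones vector. The graph $(\mathcal N,\mathcal E)$ is always fixed, connected and undirected. It has adjacency entries $\alpha_{ij}\in\{0,1\}$ with $\alpha_{ii}=0$, neighbor sets $\mathcal N_i$, maximum degree $d$ and Laplacian $\mathcal L$. The pseudoinverse of $\mathcal L$ is $\mathcal L^+$.

## II. Problem Formulation

### A. Games With Contractive Best Responses

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge2$. Agent $i$ chooses $s_i\in\Omega_i\subseteq\mathbb R$ to maximize $J_i(s_i,\mathbf s_{-i})$.

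**Assumption 1.** For every $i$ and every $\mathbf s_{-i}\in\mathbb R^{n-1}$, the function $J_i(\cdot,\mathbf s_{-i})$ has a unique maximizer $\mathrm{BR}_i(\mathbf s_{-i})$ on $\Omega_i$. For some *modulus* $\ell<1$, the map $\mathrm{BR}(\mathbf s)=(\mathrm{BR}_i(\mathbf s_{-i}))_{i\in\mathcal N}$ satisfies
$$\|\mathrm{BR}(\mathbf s)-\mathrm{BR}(\mathbf s')\|\le\ell\|\mathbf s-\mathbf s'\|,\qquad \mathbf s,\mathbf s'\in\mathbb R^n .$$

The game then has a unique NE $\mathbf s^*$, the fixed point of $\mathrm{BR}$. In an unconstrained quadratic game, $\mathrm{BR}(\mathbf s)=M\mathbf s+\mathbf c$ with $M_{ii}=0$. Assumption 1 then reads $\|M\|\le\ell$, whereas [1] assumes $\sum_j|M_{ij}|<1$ for all $i$. Neither condition implies the other.

### B. Seeking Dynamics With Delayed Information

Agent $i$ keeps an estimate $\hat s_{ij}$ of each $s_j$ and plays
$$s_i(t+1)=\mathrm{BR}_i\big((\hat s_{ij}(t))_{j\ne i}\big),\qquad t\ge0. \tag{1}$$
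Let $\xi>0$ be the learning rate and let the integer $\tau\ge1$ be the delay.

**Algorithm 1** (from [1]). Use (1) and, for all $i,j$ and $t\ge0$,
$$\hat s_{ij}(t)=\hat s_{ij}(t-1)+\xi\Big[\sum_{k\in\mathcal N_i}(\hat s_{kj}-\hat s_{ij})+\alpha_{ij}(s_j-\hat s_{ij})\Big](t-\tau).$$

**Algorithm 2.** Use (1), set $\hat s_{jj}=s_j$ as in [3], [4], and for $i\neq j$ and $t\ge0$ use
$$\hat s_{ij}(t)=\hat s_{ij}(t-1)+\xi\Big[\sum_{k\in\mathcal N_i}(\hat s_{kj}-\hat s_{ij})\Big](t-\tau).$$

The initial data are the estimates at stages $-\tau,\dots,-1$ and the strategies at stages $-\tau,\dots,0$. Let $e(t)$ be the largest of the errors $|s_j(t)-s_j^*|$ and $|\hat s_{ij}(t)-s_j^*|$, and let $e_{\rm in}$ be the largest error in the initial data. An algorithm *converges* if $e(t)\to0$ for all initial data.

**Definition 1.** The *contraction threshold* of an algorithm is the supremum of all $\ell$ with the following property: for every graph, every delay and every game with modulus $\ell$, the algorithm converges for some $\xi>0$. We denote the thresholds of the two algorithms by $\ell_1^*$ and $\ell_2^*$.

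We will use the theorem of Levin and May [14]: for $b>0$, all solutions of $y(t)=y(t-1)-b\,y(t-\tau)$ tend to zero if and only if
$$b<2\sin\frac{\pi}{4\tau-2}. \tag{2}$$

## III. Contraction Thresholds of the Seeking Algorithms

### A. Gain of the Estimation Dynamics

In both algorithms, the vector $\mathbf x_j$ of estimates of $s_j$ obeys
$$\mathbf x_j(t)=\mathbf x_j(t-1)-\xi K_j\mathbf x_j(t-\tau)+\xi\boldsymbol\alpha_js_j(t-\tau), \tag{3}$$
where $\mathbf x_j=(\hat s_{ij})_i$ and $\boldsymbol\alpha_j=(\alpha_{ij})_i$.

- For Algorithm 1, $i$ runs over $\mathcal N$ and $K_j=\mathcal L+\operatorname{diag}(\boldsymbol\alpha_j)$. Put $\kappa=2$.
- For Algorithm 2, $i$ runs over $\mathcal N\setminus\{j\}$ and $K_j$ is $\mathcal L$ without row and column $j$. Put $\kappa=1$.

In both cases $K_j$ is positive definite and $K_j\mathbf 1=\boldsymbol\alpha_j$. Its eigenvalues lie in $[\lambda_*,\Lambda]$, where
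$$\lambda_*=\min_j\lambda_{\min}(K_j),\qquad \Lambda=\lambda_{\max}(\mathcal L)+d+1\le3d+1 .$$
Throughout this subsection we fix $\varepsilon\in(0,1)$, assume
$$0<\xi\le\frac{\varepsilon}{(2\tau-1)\Lambda}, \tag{4}$$
and put
$$\Gamma=\Big(\frac{(\kappa+1)^2}{4\kappa}+\frac1{1-\varepsilon}\Big)^{1/2}.$$

The transfer function of (3) from $s_j$ to $\mathbf x_j$ is
$$\mathbf g_j(z)=(g_{ij}(z))_i=(\mu(z)I+K_j)^{-1}\boldsymbol\alpha_j,\qquad \mu(z)=\frac{z^{\tau-1}(z-1)}{\xi}.$$
The update (1) never reads $\hat s_{jj}$, so we may choose the $j$th entry of this vector to suit the analysis. Define $\mathbf h_j(z)\in\mathbb C^n$ by $h_{ij}=g_{ij}$ for $i\ne j$, and
$$h_{jj}=\tfrac12(1+g_{jj})\ \text{ for Algorithm 1},\qquad h_{jj}=1\ \text{ for Algorithm 2}.$$

Let $\mathcal L_j$ be the $n\times n$ Laplacian of the edges incident to $j$. Then
$$\big[(\mu I+\mathcal L+(\kappa-1)\mathcal L_j)\mathbf h_j\big]_i=0\qquad\text{for all } i\ne j. \tag{5}$$
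For Algorithm 2, this is the definition of $\mathbf g_j$. For Algorithm 1, it follows from $(g_{ij}-g_{jj})+(g_{ij}-1)=2(h_{ij}-h_{jj})$.

For $w>0$ and $\mathbf f\in\mathbb C^n$, define
$$\|\mathbf f\|_w^2=\mathbf f^H(wI+\mathcal L)\mathbf f,\qquad R_j(w)=\mathbf e_j^\top(wI+\mathcal L)^{-1}\mathbf e_j\le\frac1w .$$
The Cauchy–Schwarz inequality gives
$$|f_j|^2\le R_j(w)\|\mathbf f\|_w^2. \tag{6}$$
Part (c) of the next lemma bounds the right side of (6) at $\mathbf f=\mathbf h_j$, uniformly over all graphs.

**Lemma 1.** Let (4) hold, let $|\zeta|=1$, and write $\mu=\mu(\zeta)$.

(a) For $0\le\lambda\le\Lambda$, one has $|\mu+\lambda|^2\ge(1-\varepsilon)|\mu|^2+\lambda^2$.

(b) The vector $\mathbf g_j(\zeta)$ is well defined, and its entries have absolute value at most one.

(c) If $\eta>0$ and $w=\eta\lambda_*+|\mu|/\sqrt\kappa$, then $R_j(w)\|\mathbf h_j(\zeta)\|_w^2\le(1+2\eta)\Gamma^2$.

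*Proof.* (a) For $\zeta=e^{\mathrm i\theta}$, one has $|\mu|=2|\sin(\theta/2)|/\xi$ and
$$\operatorname{Re}\mu=-\frac2\xi\sin\frac\theta2\,\sin\frac{(2\tau-1)\theta}2\ge-\frac{(2\tau-1)\xi}{2}|\mu|^2 .$$
Expand $|\mu+\lambda|^2$ and use (4).

(b) By (a), $\mu I+K_j$ is invertible. If $\mu=0$, then $\mathbf g_j=\mathbf 1$. Otherwise, suppose that an entry $g_{ij}$ of largest absolute value has $|g_{ij}|>1$, and put $D=[K_j]_{ii}\le\Lambda$. Row $i$ of the defining equation expresses $(\mu+D)g_{ij}$ as a sum of $D$ terms, each equal to $1$ or to an entry of $\mathbf g_j$. Hence $|\mu+D|\le D$, contradicting (a).

(c) By continuity we may assume $\mu\ne0$. We may also assume $\mathbf h=\mathbf h_j(\zeta)\ne0$. We first prove a bound with $u=|\mu|/\sqrt\kappa$ in place of $w$. Define the nonnegative numbers
$$y_0=|\mu|\|\mathbf h\|^2,\quad y_1=\mathbf h^H(\mathcal L-\mathcal L_j)\mathbf h,\quad y_2=\mathbf h^H\mathcal L_j\mathbf h,\quad y=y_1+\kappa y_2 .$$
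Let $A=\mu I+(\mathcal L-\mathcal L_j)+\kappa\mathcal L_j$. Since $\|\mathcal L_j\|\le d+1$, we have $y\le\Lambda\|\mathbf h\|^2$. Part (a) with $\lambda=y/\|\mathbf h\|^2$ gives
$$|\mathbf h^HA\mathbf h|^2\ge(1-\varepsilon)y_0^2+y^2. \tag{7}$$

The real vector $\mathbf f=(uI+\mathcal L)^{-1}\mathbf e_j/R_j(u)$ has $f_j=1$ and $\|\mathbf f\|_u^2=1/R_j(u)$. By (5), $A\mathbf h$ is a multiple of $\mathbf e_j$, so $\mathbf h^HA\mathbf h=\bar h_{jj}\,\mathbf f^\top A\mathbf h$. By (b), $|h_{jj}|\le1$. Applying Cauchy–Schwarz to the three parts of $A$ yields
$$|\mathbf h^HA\mathbf h|^2\le\frac{\sqrt\kappa\,y_0+y_1+\kappa^2y_2}{R_j(u)} .$$
Combine this with (7) and multiply by $\|\mathbf h\|_u^2=y_0/\sqrt\kappa+y_1+y_2$. The arithmetic–geometric mean inequality, followed by Cauchy–Schwarz, gives
$$
\begin{aligned}
R_j(u)\|\mathbf h\|_u^2
&\le\frac{\big(y_0+(y_1+\kappa^2y_2)/\sqrt\kappa\big)\big(y_0+\sqrt\kappa\,(y_1+y_2)\big)}{(1-\varepsilon)y_0^2+y^2}\\
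&\le\frac{\big(y_0+\frac{\kappa+1}{2\sqrt\kappa}\,y\big)^2}{(1-\varepsilon)y_0^2+y^2}\le\Gamma^2 .
\end{aligned}\tag{8}
$$

It remains to pass from $u$ to $w$. Let $\beta=\mathcal L^+_{jj}$ and $\mathbf p=\beta\mathbf 1-\mathcal L^+\mathbf e_j$. Then $p_j=0$, $\mathbf p^\top\mathcal L\mathbf p=\beta$ and $\|\mathbf p\|^2\ge n\beta^2$. Because $p_j=0$, the quadratic form of $K_j$ at $\mathbf p$ is at most $2\mathbf p^\top\mathcal L\mathbf p$ in either algorithm. Thus $n\beta\lambda_*\le2$.

By the spectral decomposition of $\mathcal L$, the function $x\mapsto xR_j(x)$ is at least $1/n$ and has derivative at most $\beta$. Therefore
$$wR_j(w)\le uR_j(u)+\eta\lambda_*\beta\le(1+2\eta)\,uR_j(u).$$
Since $\|\mathbf h\|_w^2/w\le\|\mathbf h\|_u^2/u$, the claim follows from (8). $\square$

To treat nonlinear games, we must express the frequency weight $|\mu|$ through differences in time. The Fourier series of $|\sin(\theta/2)|$ does this:
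$$|\zeta-1|=\sum_{p\ge1}c_p|\zeta^p-1|^2\quad(|\zeta|=1),\qquad c_p=\frac4{\pi(4p^2-1)}\in\Big(0,\frac1{2p^2}\Big). \tag{9}$$
To obtain a convergence rate, we also move slightly inside the unit circle. Put $\sigma=\sqrt{1-\varepsilon}$, take $0<\eta\le\sigma/2$, and define
$$\rho=1-\eta^3\xi\lambda_*,\qquad W(z)=\eta\lambda_*+\frac1{\xi\sqrt\kappa}\sum_{p\ge1}c_p|z^p-1|^2\quad(|z|\le1).$$

**Lemma 2.** Let (4) hold. Then $\mu(z)I+K_j$ is invertible for $|z|\ge\rho$. For $|z|=\rho$,
$$R_j(W(z))\,\|\mathbf h_j(z)\|_{W(z)}^2\le\Gamma_\eta^2,\qquad \Gamma_\eta=\frac{(1+\eta)(1+5\eta)}{1-\eta}\,\Gamma .$$

*Proof.* Invertibility for $|z|\ge1$ follows from (2), since $\xi\Lambda<1/(2\tau-1)<2\sin\frac\pi{4\tau-2}$.

Let $\rho\le|z|\le1$, $\zeta=z/|z|$ and $w=W(\zeta)$. By (9), $w=\eta\lambda_*+|\mu(\zeta)|/\sqrt\kappa$. Using $(\tau-1)\xi\lambda_*\le1$ and $\eta\le1/2$, we get
$$|\mu(z)-\mu(\zeta)|\le(1-\rho)\big(\xi^{-1}+(\tau-1)|\mu(\zeta)|\big)\le\eta^3\big(\lambda_*+|\mu(\zeta)|\big)\le\eta^2w. \tag{10}$$
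For $\lambda\in[\lambda_*,\Lambda]$, Lemma 1(a) and (10) give
$$|\mu(z)+\lambda|\ge\Big(\frac\sigma{\sqrt2}-\eta^3\Big)\big(|\mu(\zeta)|+\lambda\big)\ge\frac\sigma4(w+\lambda). \tag{11}$$
This completes the proof of invertibility.

Now let $|z|=\rho$ and
$$\boldsymbol\Delta=\mathbf g_j(z)-\mathbf g_j(\zeta)=(\mu(\zeta)-\mu(z))(\mu(z)I+K_j)^{-1}\mathbf g_j(\zeta).$$
We claim that
$$\|\mathbf h_j(z)-\mathbf h_j(\zeta)\|_w^2\le\boldsymbol\Delta^H(wI+K_j)\boldsymbol\Delta\le4\eta^2w\|\mathbf g_j(\zeta)\|^2. \tag{12}$$
The second inequality follows from (10), (11) and $16\eta^4/\sigma^2\le4\eta^2$. For Algorithm 2, the first is an equality. For Algorithm 1, $\mathbf h_j(z)-\mathbf h_j(\zeta)$ is the midpoint of $\boldsymbol\Delta$ and $\boldsymbol\Delta-\Delta_j\mathbf e_j$. Both vectors have squared $w$-norm at most $\boldsymbol\Delta^H(wI+K_j)\boldsymbol\Delta$, so the claim follows by convexity.

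By Lemma 1(b), $\|\mathbf g_j(\zeta)\|^2\le\|\mathbf h_j(\zeta)\|^2+1$. Lemma 1(c) then gives
$$wR_j(w)\|\mathbf g_j(\zeta)\|^2\le(1+2\eta)\Gamma^2+1\le4\Gamma^2 .$$
Together with (12) and the triangle inequality, this yields
$$R_j(w)^{1/2}\|\mathbf h_j(z)\|_w\le\sqrt{1+2\eta}\;\Gamma+4\eta\Gamma\le(1+5\eta)\Gamma. \tag{13}$$

Finally, the triangle inequality for square-summable sequences gives
$$\big|\sqrt{W(z)}-\sqrt w\big|^2\le\frac1\xi\sum_{p\ge1}c_p(1-\rho^p)^2\le\frac1{2\xi}\int_0^\infty\min\{x^{-2},(1-\rho)^2\}\,dx=\frac{1-\rho}\xi\le\eta^2w .$$
Thus $(1-\eta)^2w\le W(z)\le(1+\eta)^2w$. Replacing $w$ by $W(z)$ therefore multiplies the left side of (13) by at most $(1+\eta)/(1-\eta)$. $\square$

### B. Convergence Analysis

**Theorem 1.** Suppose that Assumption 1 holds and that $\varepsilon\in(0,1)$ satisfies
$$\ell^2\Big(\frac98+\frac1{1-\varepsilon}\Big)<1\ \text{ for Algorithm 1},\qquad \ell^2\Big(1+\frac1{1-\varepsilon}\Big)<1\ \text{ for Algorithm 2}. \tag{14}$$
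Then there is $c>0$, depending only on $\ell$ and $\varepsilon$, with the following property. For every connected undirected graph, every $\tau\ge1$ and every $\xi$ satisfying (4),
$$e(t)\le C\,(1-c\,\xi\lambda_*)^t\,e_{\rm in},\qquad t\ge0 .$$
The constant $C$ may depend on the graph and on $\ell,\varepsilon,\tau,\xi$, but not on the initial data. In particular, $\ell_1^*\ge\sqrt{8/17}$ and $\ell_2^*\ge1/\sqrt2$.

*Proof.* Subtracting $s_j^*$ from $s_j$ and from every $\hat s_{ij}$ leaves (3) unchanged. We may therefore assume $\mathbf s^*=0$ and $\mathrm{BR}(0)=0$.

Condition (14) says that $\ell\Gamma<1$. Choose $\eta\in(0,\sigma/2]$, depending only on $\ell$ and $\varepsilon$, so that $\ell\Gamma_\eta<1-\eta^3$. Put $c=\eta^3$, so that $\rho=1-c\xi\lambda_*$. Since $\xi\lambda_*\le1$,
$$\gamma:=\ell\Gamma_\eta/\rho<1 .$$

*Step 1: two norms.* Let $\mathcal H$ denote the real vector- or matrix-valued sequences on $\mathbb Z$ that vanish for $t<0$ and satisfy $\sum_t\rho^{-2t}\|u(t)\|^2<\infty$. Write $\tilde u(z)=\sum_tu(t)z^{-t}$, and let $\langle\cdot\rangle$ denote the mean over the circle $|z|=\rho$.

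For an $n\times n$ matrix sequence $X\in\mathcal H$ with rows $X^i$, define the norm $E(X)$ by
$$
\begin{aligned}
E(X)^2=\sum_{t\in\mathbb Z}\rho^{-2t}\Big[&\eta\lambda_*\sum_i\|X^i(t)\|^2+\sum_{\{i,k\}\in\mathcal E}\|X^i(t)-X^k(t)\|^2\\
&+\frac1{\xi\sqrt\kappa}\sum_i\sum_{p\ge1}c_p\|X^i(t+p)-X^i(t)\|^2\Big].
\end{aligned}\tag{15}
$$
Parseval's identity expresses the same quantity through the columns $X_j$:
$$E(X)^2=\sum_j\big\langle\|\tilde X_j(z)\|_{W(z)}^2\big\rangle. \tag{16}$$
For an $\mathbb R^n$-valued sequence $\mathbf v\in\mathcal H$, define $T(\mathbf v)$ by
$$T(\mathbf v)^2=\sum_j\Big\langle\frac{|\tilde v_j(z)|^2}{R_j(W(z))}\Big\rangle\ \ge\ \eta\lambda_*\sum_t\rho^{-2t}\|\mathbf v(t)\|^2. \tag{17}$$
Both norms are finite on $\mathcal H$, because $W$ is bounded.

*Step 2: three operations.* We split the feedback loop into the following maps.

- $\mathsf D X$ is the vector sequence of diagonal entries of $X$.
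- $\mathsf BX$ is obtained by applying the whole map $\mathrm{BR}$ to every row of $X$ at every time.
- $\mathsf H\mathbf v$ is the matrix sequence whose $j$th column is the output of the filter $\mathbf h_j$ with input $v_j$.

The filters $\mathbf h_j$ are real, rational and proper. By Lemma 2, they have no poles in $|z|\ge\rho$. Hence $\mathsf H$ is causal and maps $\mathcal H$ into $\mathcal H$. We have
$$T(\mathsf DX)\le E(X),\qquad E(\mathsf BX)\le\ell E(X),\qquad E(\mathsf H\mathbf v)\le\Gamma_\eta T(\mathbf v). \tag{18}$$
The first inequality follows from (6) and (16). The second follows by applying Assumption 1 to each term of (15), using $\mathrm{BR}(0)=0$ and $c_p>0$. The third follows from (16) and Lemma 2.

*Step 3: closing the loop.* Fix a trajectory of the algorithm. Put $\mathbf v(t)=\mathbf s(t)$ for $t\ge1$ and $\mathbf v(t)=0$ otherwise.

Let $X_{\rm in}(t)$, for $t\ge0$, be the matrix of estimates that (3) produces from the same initial data when $\mathbf s(t)$ is replaced by $0$ for $t\ge1$. For Algorithm 2, give it a zero diagonal. Set $X_{\rm in}(t)=0$ for $t<0$. By Lemma 2, the characteristic roots of (3) lie in $|z|<\rho$. Hence $X_{\rm in}\in\mathcal H$, and by linearity $E(X_{\rm in})\le C_1e_{\rm in}$ for some constant $C_1$.

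By superposition, $\hat s_{ij}(t)=[X_{\rm in}+\mathsf H\mathbf v]_{ij}(t)$ for $i\ne j$ and $t\ge0$. Each convolution here is a finite sum, so this identity does not presuppose $\mathbf v\in\mathcal H$. Since $\mathrm{BR}_i$ ignores the $i$th coordinate, (1) becomes $\mathbf v=\Phi(\mathbf v)$, where
$$\Phi(\mathbf u)(t+1)=\big[\mathsf D\mathsf B(X_{\rm in}+\mathsf H\mathbf u)\big](t).$$

The map $\Phi$ preserves $\mathcal H$. A one-step delay multiplies $T$ by $\rho^{-1}$, so (18) gives
$$T(\Phi(\mathbf u))\le\gamma T(\mathbf u)+\rho^{-1}C_1e_{\rm in},\qquad \mathbf u\in\mathcal H .$$
The iterates $\mathbf v^k=\Phi^k(0)$ therefore satisfy $T(\mathbf v^k)\le C_2e_{\rm in}$, with $C_2=C_1/(\rho(1-\gamma))$.

By causality and induction, $\mathbf v^k(t)=\mathbf v(t)$ for $t\le k$. Letting $k\to\infty$ in (17), we obtain
$$\eta\lambda_*\sum_{t\ge1}\rho^{-2t}\|\mathbf s(t)\|^2\le C_2^2e_{\rm in}^2 .$$
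The filters $\mathbf g_j$ have no poles in $|z|\ge\rho$, so the estimates obey a bound of the same form. Hence $e(t)\le C\rho^te_{\rm in}$.

Finally, (14) holds for small $\varepsilon$ whenever $\ell<\sqrt{8/17}$ for Algorithm 1, and whenever $\ell<1/\sqrt2$ for Algorithm 2. $\square$

**Remark 1.** Under (4), the order $\xi\lambda_*$ of the exponent cannot be improved, even for a constant best-response map. The Rayleigh quotient of $K_j$ at $\mathbf 1$ shows that $\lambda_*\le1$. Since $\Lambda\ge4$, (4) gives $\tau\xi\lambda_*\le1/4$. The function $z^{\tau-1}(1-z)$ is then at least $\xi\lambda_*$ at $z=1-2\xi\lambda_*$, and it vanishes at $z=1$. So for some $j$, (3) has a characteristic root in $[1-2\xi\lambda_*,1)$.

With equality in (4) and with $\ell,\varepsilon$ fixed, the worst-case time constant is therefore of order $\tau d/\lambda_*$. In particular, it is linear in the delay.

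**Remark 2.** The proof applies unchanged to vector strategies, with one column for each scalar coordinate. Both algorithms commute with a rescaling of each agent's strategy. Assumption 1 may therefore be checked in any weighted norm $(\sum_ip_i\|s_i\|^2)^{1/2}$ with $p_i>0$.

**Example 1.** Let $n\equiv1\pmod 4$ be prime, let $\chi$ be the Legendre symbol modulo $n$, and put $M_{ij}=\frac{2}{3\sqrt n}\chi(i-j)$. By the evaluation of Gauss sums, this symmetric circulant matrix has eigenvalues $0$ and $\pm2/3$. Every absolute row sum equals $2(n-1)/(3\sqrt n)$, which exceeds one and is unbounded in $n$. Hence no rescaling makes the corresponding quadratic game diagonally dominant.

Nevertheless, (14) holds with $\ell=2/3$ and $\varepsilon=1/10$. On a ring of any such size, Algorithm 1 converges exponentially whenever $\xi\le1/(70(2\tau-1))$. The same conclusion holds for
$$J_i=s_i\sum_jM_{ij}\tanh s_j-\varphi_i(s_i),$$
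where $\Omega_i$ is a closed interval and $\varphi_i:\mathbb R\to\mathbb R$ is any $1$-strongly convex function. Indeed, each best response is then a $1$-Lipschitz function of $\sum_jM_{ij}\tanh s_j$.

### C. Divergence for All Learning Rates

We now construct games that neither algorithm can solve. Many passive agents are attached to one node, which makes the estimates there change slowly. The next lemma reduces the resulting dynamics to a matrix pencil.

Fix one of the two algorithms, a connected graph $\mathcal G_0$, a node $o$, and a set $\mathcal I$ of *active* nodes with $o\notin\mathcal I$. For $j\in\mathcal I$, put $\mathbf t_j=K_j^{-1}\mathbf e_o$, where $K_j$ is formed on $\mathcal G_0$. Define a matrix $Z$ indexed by $\mathcal I$ by
$$Z_{jj}=[\mathbf t_j]_o>0,\qquad Z_{ij}=[\mathbf t_j]_o-[\mathbf t_j]_i\quad(i\ne j).$$
Let $M$ be a real matrix indexed by $\mathcal I$, with zero diagonal and $\|M\|<1$.

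Attach $Q$ new leaves to $o$. Give each active agent the payoff $-\frac12s_i^2+s_i\sum_{j\in\mathcal I}M_{ij}s_j$, and every other agent the payoff $-\frac12s_i^2$. This quadratic game has modulus $\|M\|$.

**Lemma 3.** Suppose that the polynomial
$$\psi(\nu)=\det\big(I-M+\nu\,(I-M)\circ Z\big)$$
has a zero with positive real part. Then, for all large $Q$, the algorithm fails to converge for every $\tau\ge1$ and every $\xi>0$.

*Proof.* Suppose first that $\tau\xi>4$. For $j\in\mathcal I$, the difference between two new leaves' estimates of $s_j$ obeys $y(t)=y(t-1)-\xi y(t-\tau)$. Since $2\sin\frac\pi{4\tau-2}\le\pi/\tau<\xi$, convergence fails by (2).

Now suppose that $\tau\xi\le4$. Since $\psi(0)\ne0$, there is a closed disk $\mathcal D$ in the open right half-plane with a zero of $\psi$ in its interior and none on its boundary. For $\nu\in\mathcal D$, put $z=1+\xi\nu/Q$, so that $|z|>1$. As $Q\to\infty$,
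$$z\to1,\qquad Q\mu(z)=z^{\tau-1}\nu\to\nu .$$
These limits, and those below, are uniform over $\nu\in\mathcal D$ and over all pairs $(\tau,\xi)$ with $\tau\xi\le4$.

Let $j\in\mathcal I$. On the enlarged graph, the equation defining $\mathbf g_j(z)$ assigns the value $g_{oj}/(1+\mu)$ to every new leaf. On $\mathcal G_0$ it reduces to
$$\Big(K_j+\mu I+\frac{Q\mu}{1+\mu}\mathbf e_o\mathbf e_o^\top\Big)\mathbf g_j=K_j\mathbf 1 .$$
The matrix on the left tends to $K_j+\nu\mathbf e_o\mathbf e_o^\top$, which has a positive definite Hermitian part. Hence $\mathbf g_j\to\mathbf 1-\nu\mathbf t_j/(1+\nu Z_{jj})$ on $\mathcal G_0$. For distinct $i,j\in\mathcal I$, this reads
$$g_{ij}(z)\to\frac{1+\nu Z_{ij}}{1+\nu Z_{jj}} .$$

Let $G(z)$ be the matrix of these $g_{ij}(z)$, with zero diagonal. Then
$$\det\big(zI-M\circ G(z)\big)\to\frac{\psi(\nu)}{\prod_{j\in\mathcal I}(1+\nu Z_{jj})} .$$
By Rouché's theorem, the left side has a zero in $\mathcal D$ once $Q$ exceeds a bound independent of $\tau$ and $\xi$.

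Let $\mathbf y\neq0$ be a corresponding null vector. Put $s_j(t)=z^ty_j$ and $\mathbf x_j(t)=z^ty_j\mathbf g_j(z)$ for $j\in\mathcal I$, and set all other variables to zero. This is a complex solution of (1) and (3). Its real or imaginary part is a trajectory with unbounded strategies. $\square$

**Theorem 2.**

(a) For every $\ell\in(1/\sqrt2,1)$, there are a connected undirected graph and a quadratic game with modulus $\ell$ on which Algorithm 2 fails to converge for every $\tau\ge1$ and every $\xi>0$.

(b) For some $\ell<1/\sqrt2$, there are such a graph and game for Algorithm 1.

Together with Theorem 1, this gives
$$\sqrt{8/17}\ \le\ \ell_1^*\ <\ \ell_2^*\ =\ 1/\sqrt2 .$$

*Proof. Step 1: the graph.* An *arm* consists of two disjoint cliques $\mathcal C_1,\mathcal C_2$ of size $m\ge9$, four disjoint *bridge* edges between them, and a path of $q$ edges from $o$ to a node of $\mathcal C_1$. Let $\mathcal G_0$ consist of $k$ arms that share only $o$. Each arm has four active nodes of each of three types:

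1. nodes of $\mathcal C_1$ that lie on neither the path nor a bridge;
2. the endpoints of the bridges in $\mathcal C_2$;
3. other nodes of $\mathcal C_2$.

We compute $Z$ as $m\to\infty$. View the edges as unit resistors, and connect every neighbor of $j$ to ground by a further unit resistor. For Algorithm 2, also delete node $j$. Then $\mathbf t_j$ is the potential created by a unit current entering at $o$. Its energy $\mathbf t_j^\top K_j\mathbf t_j$ is the resistance from $o$ to ground, which is at most $q+3$.

The energy within a clique equals its size times the sum of squared deviations from the mean. The potential is therefore constant on each clique up to $O(m^{-1/2})$. It is itself $O(m^{-1/2})$ on the clique of $j$, which has $m-1$ resistors to ground. Arms not containing $j$ carry no current and have the potential of $o$. On the arm containing $j$, conservation of current gives the following limits.

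| Type of $j$ | Potential on $\mathcal C_2$ | Potential on $\mathcal C_1$ | Potential at $o$ |
|---|---|---|---|
| 1 | $0$ | $0$ | $q$ |
| 2 | $0$ | $1/(3+\kappa)$ | $q+1/(3+\kappa)$ |
| 3 | $0$ | $1/4$ | $q+1/4$ |

For type 1, no net current crosses the bridges. For type 3, the whole current crosses the four bridges. For type 2, it leaves $\mathcal C_1$ through one resistor to ground and through four bridges (Algorithm 1) or three bridges (Algorithm 2).

Order the active nodes by arm and then by type. The table shows that
$$Z\to I_k\otimes\big(q\mathbf 1_3\mathbf 1_3^\top+\mathbf a\mathbf b^\top\big)\otimes\mathbf 1_4\mathbf 1_4^\top,\qquad \mathbf a=(0,1,1)^\top,\quad \mathbf b=\Big(0,\frac1{3+\kappa},\frac14\Big)^{\!\top}. \tag{19}$$

*Step 2: the game.* Let $\Theta$ be the signed cyclic shift of $\mathbb R^4$ given by $\mathbf e_1\mapsto\mathbf e_2\mapsto\mathbf e_3\mapsto\mathbf e_4\mapsto-\mathbf e_1$. Its eigenvalues are the four roots of $\lambda^4=-1$, one of which is $\omega=e^{\mathrm i\pi/4}$.

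Let $V$ be the rotation of $\mathbb R^3$ about $\mathbf 1_3$ that takes the direction $(-3,1,2)$ to the direction $(-2,1,1)$. Its angle is $\arccos(9/\sqrt{84})\in(0,\pi/2)$. Then $U=V\otimes\Theta$ is orthogonal, has zero diagonal, and has $\omega$ as a simple eigenvalue. A corresponding unit eigenvector is $\mathbf u=3^{-1/2}\mathbf 1_3\otimes\mathbf p$, where $\Theta\mathbf p=\omega\mathbf p$ and $\|\mathbf p\|=1$.

With $\Pi=\mathbf 1_k\mathbf 1_k^\top/k$, set
$$M=\ell\big[(I_k-\Pi)\otimes U+\Pi\otimes U^\top\big].$$
This is $\ell$ times an orthogonal matrix with zero diagonal.

On vectors of the form $\mathbf 1_k\otimes\mathbf y$, the matrix $I-M$ acts as $I-\ell U^\top$. Its diagonal blocks all equal $I-\ell U+\frac\ell k(U-U^\top)$. When $Z$ is replaced by its limit (19), these vectors form an invariant subspace of the pencil in Lemma 3. Rename $q\nu$ as $\nu$ and let $k\to\infty$. The restriction to this subspace tends to
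$$\mathcal P(\nu,r)=I-\ell U^\top+\nu\big[(I-\ell U)+rD_a(I-\ell U)D_b\big],\qquad r=1/q,$$
where $D_a=\operatorname{diag}(\mathbf a)\otimes I_4$ and $D_b=\operatorname{diag}(\mathbf b)\otimes I_4$.

It now suffices to find $q$ such that $\det\mathcal P(\cdot,1/q)$ has a zero with positive real part. All the determinants involved are nonzero at $\nu=0$, so such a zero persists under small changes of their coefficients. We may then choose $k$ large, next choose $m$ large, and finally apply Lemma 3.

*Step 3: locating a zero.* Since $U$ is orthogonal,
$$\det\mathcal P(\nu,0)=\prod_{\lambda}\big(1-\ell\bar\lambda+\nu(1-\ell\lambda)\big), \tag{20}$$
where $\lambda$ runs over the eigenvalues of $U$. The factor with $\lambda=\omega$ vanishes at
$$\nu_0=-\frac{1-\ell\bar\omega}{1-\ell\omega},\qquad \operatorname{Re}\nu_0=\frac{\sqrt2\,\ell-1}{|1-\ell\omega|^2}.$$
For $\ell>1/\sqrt2$ this zero lies in the right half-plane, and it persists for large $q$. This proves (a).

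For (b), take $\kappa=2$ and begin with $\ell=1/\sqrt2$, so that $\nu_0=-\mathrm i$. At $\nu=-\mathrm i$, the factor of (20) belonging to $\lambda$ equals $\sqrt2\,\bar\omega\,(1-\operatorname{Re}(\bar\omega\lambda))$. It vanishes only for $\lambda=\omega$. Thus $\nu_0$ is a simple zero, and it continues to a differentiable branch $\nu(r)$.

The vectors $\mathbf u$ and $\mathbf u^H$ are right and left null vectors of $\mathcal P(-\mathrm i,0)$. Using $\ell\omega=(1+\mathrm i)/2$, we find
$$\nu'(0)=-\frac{\mathbf u^H(\partial_r\mathcal P)\mathbf u}{\mathbf u^H(\partial_\nu\mathcal P)\mathbf u}
=\frac{\mathrm i}{3}\cdot\frac{\mathbf a^\top\mathbf b-\ell\omega\,\mathbf a^\top V\mathbf b}{1-\ell\omega}
=\frac13\big[\mathbf a^\top(V-I)\mathbf b+\mathrm i\,\mathbf a^\top\mathbf b\big].$$
Now $\mathbf a=\frac23\mathbf 1_3+\frac13(-2,1,1)^\top$ and $\mathbf b=\frac3{20}\mathbf 1_3+\frac1{20}(-3,1,2)^\top$. By the choice of $V$,
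$$\mathbf a^\top(V-I)\mathbf b=\frac{\sqrt{84}-9}{60}>0 .$$
Hence $\operatorname{Re}\nu(1/q)>0$ for large $q$. With such a $q$ fixed, the zero remains in the right half-plane when $\ell$ is decreased slightly below $1/\sqrt2$. This proves (b). $\square$

**Remark 3.** Damping chosen independently of the graph does not remove these examples. Suppose that (1) is replaced by $s_i(t+1)=(1-\delta)s_i(t)+\delta\,\mathrm{BR}_i(\cdot)$ for a fixed $\delta\in(0,1]$. In Lemma 3, the matrix $zI$ then becomes $(1+(z-1)/\delta)I$, which has the same limit. Parts (a) and (b) of Theorem 2 therefore still hold, with $Q$ depending on $\delta$.

## IV. Conclusion

On fixed connected undirected graphs with a common constant delay, best-response NE seeking needs neither quadratic payoffs nor diagonal dominance. For the algorithm of [1], a Euclidean modulus below $\sqrt{8/17}$ and a learning rate satisfying (4) and (14) give global exponential convergence, whatever the number of agents. When each agent uses its true strategy as its own estimate, the threshold is exactly $1/\sqrt2$. The threshold of the original algorithm is strictly smaller.

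We have not determined the exact value of $\ell_1^*$ within $[\sqrt{8/17},1/\sqrt2)$. The proof also relies on the symmetry and time invariance of the estimator, so agent-dependent delays and switching graphs remain to be studied.
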